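\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\ve}{\varepsilon}
\newcommand{\I}{\mathrm i}
\newcommand{\E}{\mathrm e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title[On the planarity of optimal junctions]{On the planarity of optimal junctions under differential constraints of higher order with controls in a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the optimal trajectories of $x^{(k)}=f(t,x,\ldots,x^{(k-1)})+u$ arrive at the equilibrium $x=0$. The control $u$ ranges in the unit ball of $\bR^m$, the cost is $\int|x|^2dt$, and $f$ is of class $C^1$ in the state, with $f(t,0)=0$. For every order $k\geq2$ and every dimension, we prove that the arrival is asymptotically planar: each blow-up limit at the junction either lies in a line or rotates monotonically in a plane, and all limits share one integer index. For $f=0$, which is the Fuller problem of order $k$ with controls in a ball, each trajectory approaches a fixed plane at a power rate, and the logarithmic spirals attract only a meagre set of initial data. Finally, for $f=0$ and all sufficiently large $k$, we construct optimal trajectories whose limits are neither rectilinear nor logarithmic spirals.
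\end{abstract}
\maketitle

\section{Introduction}
In \cite{CGS}, Cardin, Giannotti and Spiro study the Pontryagin Maximum Principle (PMP) for differential constraints of order $k$. They work with a single auxiliary curve $p(t)$ and with piecewise $C^{k-1}$ optimal controls. In their last section they propose to investigate the dynamics of the resulting extremals, taking symmetries and conservation laws as a guide, and to do so also for orders larger than two.

In this paper we address that question for the most symmetric control set, the Euclidean ball. We look at the instant at which an optimal trajectory comes to rest, which is where piecewise smoothness is typically lost. We show that the motion there is governed by a law which holds in every order and every dimension: it becomes planar.

\smallskip
Fix $k\geq2$ and $m\geq2$. The problems we consider are specified by:
\begin{itemize}[leftmargin=15pt]
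\item[--] measurable controls $u:[0,T]\to\bR^m$ with $|u(t)|\leq1$;
\item[--] a prescribed initial jet $(x(0),\ldots,x^{(k-1)}(0))$ and the constraint
\begin{equation}\label{constraint}
x^{(k)}=f(t,x,\dot x,\ldots,x^{(k-1)})+u,\qquad x(t)\in\bR^m,
\end{equation}
where $f$ is continuous, is continuously differentiable in the arguments other than $t$, and satisfies $f(t,0,\ldots,0)=0$;
\item[--] the cost $\frac12\int_0^T|x|^2dt$.
\end{itemize}
Adding the equation $y^{(k)}=\frac12|x|^2$ turns this into a Mayer problem of the form considered in \cite{CGS}. No symmetry is required of $f$. The case $f=0$, $T=\infty$ is called the \emph{model problem}.

The PMP provides a curve $p(t)\in\bR^m$ such that $u=p/|p|$ wherever $p\neq0$. The \emph{junction} of an extremal is the first time $\tau>0$ at which the state and all adjoint variables vanish. Every optimal trajectory with a small non-zero initial jet has a junction, and for the model problem no smallness is needed (Propositions \ref{arrival} and \ref{flow}). The \emph{tangent profiles} at $\tau$ are the limits of
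\[
t\longmapsto\lambda^{-2k}p(\tau+\lambda t),\qquad t\leq0,
\]
along sequences $\lambda\to0^+$. They exist, are non-zero, and solve the extremal equation of the model problem,
\begin{equation}\label{model}
p^{(2k)}=\ve\,\frac p{|p|},\qquad \ve:=(-1)^{k+1}.
\end{equation}
The corresponding limit of $\lambda^{-k}x(\tau+\lambda t)$ is $\ve p^{(k)}$.

\smallskip
Let us recall what is known about \eqref{model}. Its rectilinear solutions are those of the scalar problem. For $k=2$ they are Fuller's chattering trajectories \cite{Fu}, and for general $k$ Borisov \cite{Bo} counted $\lfloor k/2\rfloor$ families of self-similar ones. There are also \emph{logarithmic spirals}, which lie in a plane $\Pi\simeq\bC$ and have the form $p=\mathrm{const}\cdot(\tau-t)^{2k+\I\omega}$ with $\omega\neq0$. For $k=2$ they were found by Zelikin and Borisov \cite[Ch.~7]{ZB} and by Chukanov and Milyutin \cite{CM}. Manita and Ronzhina \cite{MR} showed that they persist in nonlinear problems, and Hales and Vajjha \cite{HV} studied a related planar system.

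Without rotational symmetry much more can happen. For suitable anisotropic quadratic costs and high orders, Zelikin, Kiselev and Lokutsievskiy \cite{ZKL} found optimal controls that wind around Clifford tori. For a triangular control set the synthesis is chaotic \cite{ZLH}.

For the ball and $k\geq3$ we know of no result on the shape of an \emph{arbitrary} junction. When $k=2$, a trajectory of the model problem stays in the plane of its initial position and velocity. In general the vectors $x,\ldots,x^{(k-1)}$ may span $k$ dimensions, and they then do so at every time before $\tau$ (Lemma \ref{unique}). Our main result says that at most two of these dimensions survive in the limit.

\begin{theo}\label{main1}
To each junction of an extremal of the problem \eqref{constraint} there corresponds an integer $N\in\{k+1,k+3,\ldots\}$, $N\leq2k$, called its \emph{index}, such that every tangent profile $p$ has the following properties.
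\begin{itemize}[leftmargin=22pt]
\item[(1)] It takes values in a subspace of dimension at most two, which may depend on the profile.
\item[(2)] If $e\in\bR^m$ and $e\cdot p\not\equiv0$, the sequence $e\cdot p,\ e\cdot\dot p,\ldots,e\cdot p^{(2k)}$ has exactly $N$ sign changes at all $t<0$ outside a discrete set.
\item[(3)] If $p$ is not rectilinear, its plane can be oriented so that, for every $t<0$, the angles from $p^{(i)}$ to $p^{(i+1)}$, $0\leq i<2k$, lie in $(0,\pi)$ and add up to $N\pi$. In particular $p$ does not vanish for $t<0$ and rotates strictly monotonically.
\end{itemize}
\end{theo}

All the listed indices occur, and the spirals show that the dimension two is optimal (\S\ref{sect-spirals}). For the model problem we can say more.

\begin{theo}\label{main2}
There is $\delta=\delta(k)>0$ such that each non-zero optimal trajectory of the model problem has a subspace $\Pi\subset\bR^m$, of dimension one or two, with the following properties.
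\begin{itemize}[leftmargin=22pt]
\item[(1)] As $t\to\tau^-$ one has $\dist(x^{(i)}(t),\Pi)=O((\tau-t)^{k-i+\delta})$ for $0\leq i<k$, while $\max_{i<k}(\tau-t)^{i-k}|x^{(i)}(t)|$ stays between two positive constants.
\item[(2)] If $\dim\Pi=2$, the control is real analytic on an interval $(s,\tau)$. On it, the projections of $x,\ldots,x^{(k-1)},u$ onto $\Pi$ do not vanish, and they all rotate strictly monotonically, in the same sense, infinitely many times.
\item[(3)] If $x(0),\ldots,x^{(k-1)}(0)$ are linearly independent, then $\dim\Pi=2$ and the index is $k+1$.
\end{itemize}
\end{theo}

In view of (2) and (3), one might guess that a typical trajectory ends as a logarithmic spiral. This is false in every order.

\begin{theo}\label{main3}
For the model problem, the non-zero initial jets for which all tangent profiles are logarithmic spirals form a meagre subset of $\bR^{km}$.
\end{theo}

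One might still expect rectilinear motions and spirals to account for all junctions. This fails when the order is high.

\begin{theo}\label{main4}
There are $k_0$ and $c>0$ such that, for every $k\geq k_0$, the model problem in $\bR^2=\bC$ has at least $ck$ optimal trajectories with
\[
p(t)=(\tau-t)^{2k+\I\alpha}\,Y(\log(\tau-t)),
\]
where $\alpha>0$, $Y$ is smooth and periodic, $\Re Y>0$ and $|Y|$ is not constant. They are pairwise inequivalent under isometries, time translations and scalings. None of their tangent profiles is rectilinear or a logarithmic spiral.
\end{theo}

The starting point of the proofs is that all components $h=e\cdot p$ of a solution of \eqref{model} solve one and the same scalar \emph{linear} equation, $h^{(2k)}=\ve h/|p|$. For such equations the number of sign changes of the jet cannot increase \cite{El,MS}. When the coefficient is bounded, different values of this number correspond to different growth rates, by total positivity and Perron-type arguments \cite{Sc,FO,MS,BSZM}. Here the coefficient is unbounded, and it is not even integrable across a zero of $p$. We therefore prove a separation estimate which only uses bounds on a sequence of subintervals. Its uniformity is what allows us to pass from the model to a general $f$.

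Theorem \ref{main4} is obtained by a rigorous harmonic balance in the spirit of \cite{BF}. It rests on an effect known in signal processing \cite{Jo}: the map $p\mapsto p/|p|$ suppresses the weaker of two tones by a factor of at most two.

\begin{rem}
We do not classify the planar profiles, and we do not determine the limit of a generic trajectory (see \S\ref{further}). The order $k_0$ given by our proof is very large, and we have not estimated it.
\end{rem}

In \S\ref{prelim} we collect the basic facts on junctions, and in \S\ref{signs} we introduce the count of sign changes. The two lemmas on which the paper rests are stated in \S\ref{key}. The theorems are proved in \S\ref{proofs} and the two lemmas in \S\ref{remaining}. Some open questions are listed in \S\ref{further}.

\section{Preliminaries}\label{prelim}
\subsection{Notation and extremals}
We set $n:=2k$. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $k$.

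We use the classical PMP \cite{PBGM} for the first order system in the variables $x,\ldots,x^{(k-1)}$. Since the endpoint is free, the extremals are normal. The adjoint vectors $\psi_0,\ldots,\psi_{k-1}=:p$ vanish at $T$ and satisfy
\[
\dot\psi_0=x-\Big(\frac{\partial f}{\partial x}\Big)^{\!T}p,\qquad
\dot\psi_i=-\psi_{i-1}-\Big(\frac{\partial f}{\partial x^{(i)}}\Big)^{\!T}p,\qquad p\cdot u=|p|.
\]
For $0\leq i<k$ put $v_i:=(-1)^i\psi_{k-1-i}$ and $v_{k+i}:=\ve x^{(i)}$, and put $v_n:=\ve u$. For $v=(v_0,\ldots,v_{n-1})$ define
\[
\|v\|:=\max_{i<n}|v_i|^{1/(n-i)},\qquad
E(v):=\sum_{i=0}^{k-1}(-1)^i\,v_{k+i}\cdot v_{k-1-i},
\]
so that $|E(v)|\leq k\|v\|^{n+1}$. As long as $\|v\|\leq1$, we have
\begin{equation}\label{chain}
\dot v_i=v_{i+1}+O(\|v\|^{n-i})\quad(0\leq i<n),\qquad
\dot E=|x|^2+|p|+O(\|v\|^{n+1}).
\end{equation}
The remainders depend on $f$ and are absent if $f=0$. In that case $v$ is the $(n-1)$-jet of $p$, and
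\begin{equation}\label{modelweak}
|p^{(n)}|\leq1,\qquad \ve\,p\cdot p^{(n)}=|p|\quad\text{a.e.}
\end{equation}
Solutions $p\in W^{n,\infty}_{\rm loc}$ of \eqref{modelweak} are called \emph{model extremals}. They are preserved by isometries, time translations and the scalings $p\mapsto\lambda^{-n}p(\lambda\,\cdot)$. A model extremal has its junction at $\tau$ if its jet vanishes at $\tau$ and at no earlier time.

\subsection{The size of an extremal near a junction}
\begin{lem}\label{size}
For $t<\tau$ close to a junction $\tau$, and for all $t<\tau$ in the model case,
\[
c(\tau-t)\leq\|v(t)\|\leq10(\tau-t),\qquad
\max_{i<k}(\tau-t)^{i-k}|x^{(i)}(t)|\geq c.
\]
\end{lem}
\begin{proof}
Let $R=\|v(t)\|>0$ be small, or arbitrary if $f=0$. The functions $\tilde v_i(s)=R^{i-n}v_i(t+Rs)$ satisfy $\tilde v_i'=\tilde v_{i+1}+O(R)$, $|\tilde v_n|\leq1$ and $\max_{i<n}|\tilde v_i(0)|=1$. Hence $\frac12\leq\max_{i<n}|\tilde v_i(s)|\leq2$ for $0\leq s\leq\frac1{10}$. In particular $t+R/10<\tau$, which is the upper bound.

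Moreover $\int_0^{1/10}|\tilde v_0|\,ds$ is bounded below. Otherwise the Arzel\`a--Ascoli Theorem, applied to a suitable scalar component, would give a limit which vanishes identically but has a non-zero jet at $0$. So \eqref{chain} gives
\begin{equation}\label{window}
E(v(t+R/10))-E(v(t))\geq c_1R^{n+1}\geq\frac{c_1}k\,|E(v(t))|.
\end{equation}
Set $t_0=t$ and $t_{j+1}=t_j+R_j/10$, where $R_j$ and $E_j$ are the values of $\|v\|$ and $E$ at $t_j$. The $t_j$ are bounded, so $R_j\to0$, $t_j\to\tau$ and $E_j\uparrow0$. By \eqref{window},
\[
c_1R_j^{n+1}\leq|E_j|\leq(1-c_1/k)^j\,kR_0^{n+1}.
\]
Thus $\tau-t=\frac1{10}\sum R_j\leq CR_0$. The last claim follows from $c_1R_0^{n+1}\leq|E_0|\leq\sum_{i<k}|x^{(i)}(t)|R_0^{k+1+i}$.
\end{proof}

By this lemma and \eqref{chain}, the curves $(\lambda^{i-n}v_i(\tau+\lambda t))_{i<n}$ are relatively compact as $\lambda\to0$, for locally uniform convergence on $(-\infty,0]$. The relations $|u|\leq1$ and $p\cdot u=|p|$ pass to weak-$*$ limits. So the tangent profiles exist and are model extremals on $(-\infty,0]$ with junction at $0$.

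\begin{prop}\label{arrival}
Let $T<\infty$. Every optimal trajectory with a sufficiently small non-zero initial jet has a junction.
\end{prop}
\begin{proof}
Suppose first that $0<\|v\|\leq\eta$ on $[0,T]$, with $\eta$ small. Define $t_j$ as above from $t_0=0$, until $t_j$ exceeds $T/2$. By \eqref{window}, $|E_j|$ decreases geometrically while $E_j$ is negative, and increases geometrically once it is positive. Also $c_1R_j^{n+1}\leq|E_j|+|E_{j+1}|\leq2k\eta^{n+1}$. Hence $5T\leq\sum R_j\leq C\eta$, which is false for small $\eta$.

It remains to see that $v$ is uniformly small when the initial jet is. The Taylor polynomial of the initial jet is admissible, with $u=-f$, so the optimal cost is small. Near the origin $|x^{(k)}|\leq2$. Hence the jet of $x$ cannot grow to a given size without a definite contribution to $\int|x|^2$, and so it stays small. The $\psi_i$ are then small, since they solve a linear system with a small source and zero terminal data.
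\end{proof}

\subsection{The model problem}
For a model extremal $p$ and $e\in\bR^m$ we write $h_e:=e\cdot p$.

\begin{lem}\label{unique}
Let $p$ be a model extremal with junction $\tau$. Its zeros before $\tau$ are isolated, and it is determined up to time $\tau$ by its jet at any $t_0<\tau$. Each component $h=h_e$ satisfies
\begin{equation}\label{linear}
h^{(n)}=\frac{\ve h}{|p|},\qquad
\int_{t_0}^\tau\Big(|h^{(k)}|^2+\frac{h^2}{|p|}\Big)dt=-E\big(h,\ldots,h^{(n-1)}\big)\big|_{t_0}.
\end{equation}
Finally, $h_e\equiv0$ if and only if $e$ is orthogonal to $x(t_0),\ldots,x^{(k-1)}(t_0)$.
\end{lem}
\begin{proof}
Since the jet at $t_0$ is non-zero, $|p(t)|\geq\gamma|t-t_0|^{n-1}$ near $t_0$ for some $\gamma>0$. If $p+d$ is another model extremal with the same jet, then on a small $\eta$-neighbourhood of $t_0$
\[
|d^{(n)}|\leq2|d|/|p|\leq2\gamma^{-1}\eta\,\|d^{(n)}\|_\infty.
\]
So $d=0$ near $t_0$, and uniqueness follows by connectedness. The identities \eqref{linear} follow from \eqref{model} and integration by parts.

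If $e$ is orthogonal to the $x^{(i)}(t_0)=\ve p^{(k+i)}(t_0)$, then \eqref{linear} shows that the whole jet of $h_e$ vanishes at $t_0$. By uniqueness $p$ coincides with its reflection in $e^\perp$, so $h_e\equiv0$. The converse is obvious.
\end{proof}

The next statement is essentially known (see \cite{Lo}, and \cite{ZLH} for $k=2$). We include the short proof.

\begin{prop}\label{flow}
The model problem has a unique optimal trajectory for each initial jet $\xi$. The non-zero ones are exactly the curves $x=\ve p^{(k)}$, where $p$ is a model extremal with a junction, extended by zero. The map $\phi_t$ sending $\xi$ to the jet of $x$ at time $t$ is continuous, and it is injective on $\{\phi_t\neq0\}$.
\end{prop}
\begin{proof}
If $x=\ve p^{(k)}$ is as stated and $(\tilde x,\tilde u)$ is admissible with the same initial jet, integration by parts gives
\[
\tfrac12\int_0^\infty|\tilde x|^2=\tfrac12\int_0^\infty|x|^2+\tfrac12\int_0^\infty|\tilde x-x|^2+\int_0^\infty(|p|-p\cdot\tilde u).
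\]
So $x$ is the unique optimum.

For existence, rescale $\xi\neq0$ to be small. The convex problem with $f=0$ and $T=1$ has a solution, and Proposition \ref{arrival} provides the required extremal. This also shows that $\tau$, and hence $v$, is bounded on bounded sets of initial jets. Continuity follows from compactness and uniqueness.

Finally, $\phi_t(\xi)$ determines $x$, and hence $p$, on $[t,\infty)$. If it is non-zero, it also determines the past by Lemma \ref{unique}.
\end{proof}

\subsection{Logarithmic time and spirals}\label{sect-spirals}
With $\sigma=\log(\tau-t)$ and $p=(\tau-t)^nP(\sigma)$, equation \eqref{model} becomes
\begin{equation}\label{logeq}
\ve\,L\Big(\frac d{d\sigma}\Big)P=\frac P{|P|},\qquad L(\mu):=\prod_{j=1}^n(\mu+j).
\end{equation}
For real $\xi$ write $L(\I\xi)=\E^{\Lambda(\xi)+\I\Theta(\xi)}$, with $\Theta(\xi)=\sum_j\arctan(\xi/j)$. Then
\begin{equation}\label{derivs}
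\Theta'(\xi)=\sum_{j=1}^n\frac j{j^2+\xi^2},\qquad
\Lambda'(\xi)=\sum_{j=1}^n\frac\xi{j^2+\xi^2}.
\end{equation}
The curve $P=R\,\E^{\I\omega\sigma}$, with $R,\omega>0$, solves \eqref{logeq} exactly when $\ve L(\I\omega)=1/R$. Since $\Theta$ increases from $0$ to $k\pi$ on $[0,\infty)$, the spirals correspond to the frequencies
\[
\omega_l:=\Theta^{-1}(l\pi),\qquad l=k-1,\,k-3,\ldots,\quad l\geq1.
\]
The angles in Theorem \ref{main1}(3) are then $\pi-\arctan(\omega_l/j)$, so the index is $n-l$. For odd $k$, the solutions $p=(\tau-t)^ne/n!$ with $|e|=1$ have index $n$.

\section{Sign changes along the components of a model extremal}\label{signs}
In this section and the next, $p$ is a model extremal with junction at $0$. For $\zeta=(\zeta_0,\ldots,\zeta_{n-1})\in\bR^n$ without zero entries, let $N(\zeta)$ be the number of sign changes in
\[
\zeta_0,\ \zeta_1,\ \ldots,\ \zeta_{n-1},\ \ve\zeta_0.
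\]
It has the parity of $k+1$. We extend the indices by $\zeta_{i+n}=\ve\zeta_i$, so that each entry has two neighbours.

If $h_e\not\equiv0$, its jet never vanishes for $t<0$, by Lemma \ref{unique}. We write $N_e(t)$ for the value of $N$ on this jet, and statements about $N_e$ refer to the times at which it is defined. The following is the classical Budan--Fourier argument (compare \cite{El,MS}).

\begin{lem}\label{budan}
Let $h_e\not\equiv0$. Then $N_e$ is defined outside a discrete set of times $t<0$, and it is non-increasing. Just after any $t_0<0$, it equals the least value obtainable by assigning signs to the zero entries of the jet at $t_0$. It is constant across $t_0$ if and only if each zero entry has two non-zero neighbours of opposite signs.
\end{lem}
\begin{proof}
By \eqref{linear}, the derivative of each entry of the jet is a.e.\ a positive multiple of the next entry. Consider a maximal block of $d\geq1$ entries vanishing at $t_0$, and the two non-zero entries that bound it. Put $\iota=1$ if these have opposite signs, and $\iota=0$ otherwise.

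Integrate successively, starting from the right end of the block. Just after $t_0$, all entries of the block have the sign of the right bounding entry. Just before $t_0$, they are non-zero and alternate with it. So this segment carries $\iota$ sign changes after $t_0$, which is the least possible. Before $t_0$ it carries $d$ or $d+1$, whichever has the parity of $\iota$. The two numbers agree only if $d=\iota=1$.
\end{proof}

We set $\nu(e):=\lim_{t\to0^-}N_e(t)$.

\begin{lem}\label{plane}
Let $\Pi\subset\bR^m$ be a subspace such that $h_e\not\equiv0$ and $N_e\equiv N$ on $(s,0)$ for all $e\in\Pi\setminus\{0\}$. Then $\dim\Pi\leq2$.

If $\dim\Pi=2$, then $N<n$, and the projection $q$ of $p$ onto $\Pi$ has on $(s,0)$ the angle property of Theorem \ref{main1}(3). The vectors $q,\ldots,q^{(n)}$ rotate strictly monotonically, in the same sense, infinitely many times.
\end{lem}
\begin{proof}
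By Lemma \ref{budan}, two consecutive entries of the jet of $h_e$ never vanish together on $(s,0)$. So $e\mapsto(h_e(t),\dot h_e(t))$ is injective on $\Pi$, and $\dim\Pi\leq2$.

Let $\dim\Pi=2$. The same remark gives $q\neq0$ and $q^{(i)}\wedge q^{(i+1)}\neq0$ for $0\leq i<n$, where $q^{(n)}=\ve q/|p|$. Taking $e\perp q^{(i)}(t)$ in Lemma \ref{budan}, we see that $q^{(i-1)}$ and $q^{(i+1)}$ lie on opposite sides of the line $\bR q^{(i)}$. Hence all these wedge products have the same sign. This gives the monotone rotation.

The polygonal path $q,\dot q,\ldots,q^{(n)}$ thus turns monotonically about the origin through a multiple of $\pi$. It crosses a generic line through the origin $N$ times, so its total angle is $N\pi$. Each step is smaller than $\pi$, so $N<n$.

If $q$ made finitely many turns, some $h_e$, and hence $h_e^{(n)}$, would have a fixed sign near $0$. All derivatives of order less than $n$ vanish at $0$, so the signs of $h_e^{(n)},h_e^{(n-1)},\ldots,h_e$ would alternate. This would give $N=n$, a contradiction.
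\end{proof}

\section{Two lemmas on growth rates}\label{key}
For $e\in\bR^m$ and $t<0$, consider the normalised jet
\[
\zeta_e(t):=\big(|t|^{i-n}h_e^{(i)}(t)\big)_{0\leq i<n}\in\bR^n.
\]
For unit vectors $e$ we have $|\zeta_e|+|t\dot\zeta_e|\leq C$. By Lemma \ref{size} there is $c_0=c_0(k)>0$ with
\begin{equation}\label{czero}
\max_{|e|=1}|\zeta_e(t)|\geq c_0.
\end{equation}
Fix $\vartheta=\vartheta(k)\in(0,1)$ so that, for $|e|=1$, $\zeta_e$ varies by at most $c_0/4$ on every interval $[t,\vartheta t]$.

By \eqref{czero}, the bound $|p^{(n)}|\leq1$ and the Landau--Kolmogorov inequality, $\max_{[t,\vartheta t]}|p|\geq c|t|^n$. Also $|\dot p|\leq C|t|^{n-1}$. So, for any $s<0$, we can choose intervals $I_j=[a_j,b_j]\subset(\vartheta^js,\vartheta^{j+1}s)$, $j\geq0$, with
\begin{equation}\label{good}
b_j-a_j\geq c|a_j|,\qquad c|t|^n\leq|p(t)|\leq|t|^n\quad\text{on }I_j.
\end{equation}
Between these intervals we have no lower bound on $|p|$. The first lemma shows that none is needed.

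\begin{lem}\label{separation}
There is $\theta=\theta(k)\in(0,1)$ with the following property. Assume that $h_e\not\equiv0$ and $N_e\equiv N$ on $(s,0)$. Then $N\geq k+1$. Moreover, if $j\geq1$, $h_g\not\equiv0$ and $N_g>N$ on $(s,b_j)$, then
\[
\frac{|\zeta_g(b_j)|}{|\zeta_g(a_0)|}\leq C\theta^j\,\frac{|\zeta_e(b_j)|}{|\zeta_e(a_0)|}.
\]
\end{lem}

The proof is in \S\ref{proofsep}. We shall mostly use the following consequence.

\begin{cor}\label{decay}
Let $|e|=1$, $h_e\not\equiv0$ and $N_e\equiv N$ on $(s,0)$. There are $\delta=\delta(k)>0$ and a constant $C_*$ such that
\[
|\zeta_g(t)|\leq C_*(t/s)^\delta
\]
whenever $s<t<0$, $|g|=1$ and $N_g>N$ on $(s,t)$. If $|\zeta_e(s)|\geq c_0/2$, then $C_*$ depends only on $k$.
\end{cor}
\begin{proof}
We may assume $t\geq b_1$. Let $j$ be the largest index with $b_j\leq t$. Lemma \ref{separation} gives $|\zeta_g(b_j)|\leq C'\theta^j$, where $C'$ depends only on $k$ and on a lower bound for $|\zeta_e(a_0)|$. If $|\zeta_e(s)|\geq c_0/2$, such a bound is $c_0/4$.

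Let $h(r)=|b_j|^{-n}h_g(|b_j|r)$ for $r\in[-1,0]$. By \eqref{linear}, $\|h^{(k)}\|_{L^2}\leq CC'\theta^j$. The jet of $h$ vanishes at $0$, so $\|h\|_\infty\leq CC'\theta^j$. Since $|h^{(n)}|\leq1$, the Landau--Kolmogorov inequality bounds all derivatives of order less than $n$ by a multiple of $\theta^{j/n}$. The claim follows, because $t/b_j\geq\vartheta^2$ and $t/s\geq\vartheta^{j+2}$.
\end{proof}

The second lemma concerns the linearisation at a spiral. It is proved in \S\ref{proofroots}.

\begin{lem}\label{roots}
Let $\omega=\omega_l$ be a spiral frequency, and put $L_\pm(\mu):=L(\mu\pm\I\omega)/L(\I\omega)$. The real polynomial
\[
\Delta:=2L_+L_--L_+-L_-
\]
has at most $n-3$ roots in $\{\Re\mu\geq0\}$, counted with multiplicity.
\end{lem}

\section{The proofs of the theorems}\label{proofs}
\subsection{The model case: proof of Theorem \ref{main2}}
Let $W$ be the span of the initial vectors $x(0),\ldots,x^{(k-1)}(0)$, and translate time so that the junction is at $0$. By Lemma \ref{unique}, $p$ takes values in $W$, and $h_e\not\equiv0$ for $e\in W\setminus\{0\}$. For $M=k+1,k+3,\ldots$ set
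\[
W_M:=\{e\in W\setminus\{0\}:\nu(e)\geq M\}\cup\{0\}.
\]
By Lemma \ref{separation}, $W_{k+1}=W$.

Each $W_M$ is a linear subspace. Indeed, suppose $g,g'\in W_M$ and $e=g+g'\notin W_M$. Choose $s$ so that $N_e$ is constant on $(s,0)$. Lemma \ref{separation} gives $|\zeta_g(b_j)|+|\zeta_{g'}(b_j)|=o(|\zeta_e(b_j)|)$. This contradicts $\zeta_e=\zeta_g+\zeta_{g'}\neq0$.

Let $\Pi_M$ be the orthogonal complement of $W_{M+2}$ in $W_M$. Every unit vector $e\in\Pi_M$ has $\nu(e)=M$. If $N_e(t)=M$ at some time $t$, the same holds for all nearby vectors of $\Pi_M$, at time $t$ and hence afterwards. By compactness of the unit sphere, Lemma \ref{plane} applies to $\Pi_M$ on some interval $(s,0)$. Thus
\begin{equation}\label{capacity}
\dim\Pi_M\leq2\quad\text{if }M<n,\qquad\dim\Pi_M\leq1\quad\text{if }M=n.
\end{equation}

Let $N$ be the least $M$ with $\Pi_M\neq0$, and put $\Pi:=\Pi_N$. Claim (1) follows from Corollary \ref{decay}, applied to the vectors $g\in W_{N+2}$, and from Lemma \ref{size}. Claim (2) follows from Lemma \ref{plane}, since \eqref{model} is analytic where $p\neq0$.

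The tangent profiles lie in $\Pi$, and their non-zero components are limits of functions with $N$ sign changes. So $N$ is the index in the sense of Theorem \ref{main1}(2). Finally, the bounds \eqref{capacity} add up to $k$. If $\dim W=k$, they are all attained, which gives (3).\qed

\subsection{The proof of Theorem \ref{main1}}
Let $N$ be the minimum of $\nu(e)$ over all tangent profiles and all their non-zero components. By Lemma \ref{separation}, $N\geq k+1$. Let $\cK\subset\bR^n$ be the closure of $\{\zeta:N(\zeta)\leq N\}$.

For the original extremal put $\zeta_e(t):=((\tau-t)^{i-n}e\cdot v_i(t))_{i<n}$. For this extremal, or for a tangent profile, we call a time $t$
\begin{itemize}[leftmargin=15pt]
\item[--] \emph{marked} if some unit vector $e$ has $\zeta_e(t)\in\cK$ and $|\zeta_e(t)|\geq c_0/2$;
\item[--] \emph{strongly marked} if some unit vector $e$ has $\zeta_e(t)\in\operatorname{int}\cK$ and $|\zeta_e(t)|>c_0/2$.
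\end{itemize}
The first condition on the normalised jet is closed, and the second is open.

\smallskip
\emph{Step 1.} Suppose that a tangent profile has a component with $N_e\equiv N$ on $(s,0)$. We claim that every $t\in(s,0)$ with $C_*(t/s)^\delta<c_0$ is strongly marked. By \eqref{czero}, there is a unit vector $g$ with $|\zeta_g(t)|\geq c_0$. By Corollary \ref{decay}, $N_g\leq N$ at some time before $t$. By the minimality of $N$, we get $N_g\equiv N$ near $t$. Lemma \ref{budan} then gives $\zeta_g(t)\in\operatorname{int}\cK$.

Now let $s$ be a marked time of a tangent profile, with vector $e$. Then $N_e\equiv N$ on $(s,0)$, by Lemma \ref{budan} and minimality, and $C_*$ depends only on $k$. So there is $\lambda=\lambda(k)\in(0,1)$ such that, for every tangent profile, $\lambda s$ is strongly marked whenever $s$ is marked.

\smallskip
\emph{Step 2.} For the original extremal and all small $r>0$, if $\tau-r$ is marked, then so is $\tau-\lambda r$. Otherwise, rescaling along a sequence of counterexamples $r\to0$ would give a tangent profile for which $-1$ is marked and $-\lambda$ is not strongly marked.

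A profile attaining the minimum $N$ has strongly marked times, by Step 1. So the original extremal has marked times arbitrarily close to $\tau$. It therefore has a whole sequence of marked times $\tau-\lambda^jr$, $j\geq0$. Passing to the limit, \emph{every} tangent profile has a marked time in each interval $[s,\lambda s]$, $s<0$.

\smallskip
\emph{Step 3.} Let $p$ be any tangent profile, and let $|g|=1$ and $h_g\not\equiv0$. Suppose $N_g(t)>N$ at some time $t$. Apply Corollary \ref{decay} from marked times $s\to-\infty$. It gives $|\zeta_g(t)|\leq C(t/s)^\delta\to0$, which contradicts Lemma \ref{unique}. Hence $N_g\equiv N$ on $(-\infty,0)$, and (2) holds. Claims (1) and (3) follow from Lemma \ref{plane}, applied to the span of the values of $p$.\qed

\subsection{The proof of Theorem \ref{main3}}
Regard \eqref{logeq} as a first order system in $\bR^{nm}$. A spiral $P=R\,\E^{\I\omega\sigma}$ is a periodic orbit, and the system is smooth near it. We count its Floquet exponents in $\{\Re\mu\geq0\}$.

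For perturbations $R\,\E^{\I\omega\sigma}(1+w)$ within the plane, the linearised equation is
\[
L_+\Big(\frac d{d\sigma}\Big)w=\frac{w-\bar w}2.
\]
Together with its conjugate, it has characteristic polynomial $(2L_+-1)(2L_--1)-1=2\Delta$.

In each of the $m-2$ orthogonal directions, the characteristic equation is $L(\mu)=L(\I\omega)$. Since $L(-n-1-\mu)=L(\mu)$, at most $k$ of its roots have $\Re\mu\geq0$. By Lemma \ref{roots}, the total count is at most
\[
n-3+k(m-2)=km-3.
\]

By the centre-unstable manifold theorem (\cite[Thm.~III.7]{Sh}, applied to a return map), the points whose backward orbit stays near the periodic orbit lie on a $C^1$ manifold of dimension at most $km-3$. The family of all spiral orbits is compact, so finitely many such manifolds serve for all of them.

The jet of $x$ at time $t$ is a smooth function of $\tau-t$ and of the jet of $P$. The jets of $x$ obtained from these manifolds thus form a set $\Sigma\subset\bR^{km}$ of dimension at most $km-2$. It is a countable union of compact nowhere dense sets.

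Suppose that all tangent profiles of the trajectory starting at $\xi$ are spirals. They lie in the plane $\Pi$ of Theorem \ref{main2}, which carries finitely many spiral orbits. Limit sets are connected, so $P$ converges to one of these orbits as $\sigma\to-\infty$. Hence $\phi_t(\xi)\in\Sigma\setminus\{0\}$ for some rational $t\geq0$. By Proposition \ref{flow} and invariance of domain, $\phi_t$ is continuous and open on $\{\phi_t\neq0\}$. So each set $\phi_t^{-1}(\Sigma\setminus\{0\})$ is meagre.\qed

\subsection{The proof of Theorem \ref{main4}}
We superpose two spirals with neighbouring frequencies and opposite senses of rotation. More precisely, we look for a solution of \eqref{logeq} of the form
\[
P(\sigma)=R\,\E^{\I\alpha\sigma}Z\big((\alpha+\beta)\sigma\big),\qquad Z(s)=1+z\,\E^{-\I s}+w(s).
\]
Here $R,\alpha,\beta>0$ and $0<z<1$, and $w\sim\sum_{j\neq0,1}w_j\E^{-\I js}$ is continuous and $2\pi$-periodic. Let $U_j=U_j(z,w)$ be the coefficient of $\E^{-\I js}$ in $Z/|Z|$, and put $\xi_j=\alpha-j(\alpha+\beta)$. Then \eqref{logeq} is equivalent to
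\begin{equation}\label{balance}
\ve RL(\I\alpha)=U_0,\qquad\ve RL(-\I\beta)\,z=U_1,\qquad\ve RL(\I\xi_j)\,w_j=U_j\quad(j\neq0,1).
\end{equation}

\emph{Step 1: the nonlinearity.} For $w=0$,
\[
U_0=\frac1{2\pi}\int_0^{2\pi}\frac{1+z\cos s}{|1+z\E^{\I s}|}\,ds,\qquad
U_1=\frac1{2\pi}\int_0^{2\pi}\frac{z+\cos s}{|1+z\E^{\I s}|}\,ds.
\]
Both are positive. For $U_1$, this holds because it is the derivative of the even, strictly convex function $z\mapsto\frac1{2\pi}\int|1+z\E^{\I s}|\,ds$.

Put $\kappa(z,w):=|U_1/(zU_0)|$. For $w=0$ and $z\to0$ we have $Z/|Z|=1+\frac z2(\E^{-\I s}-\E^{\I s})+O(z^2)$, so $\kappa(z,0)\to\frac12$. As $z\to1$, both integrals tend to $2/\pi$, so $\kappa(z,0)\to1$. Fix $0<z_1<z_2<1$ with
\begin{equation}\label{ends}
\kappa(z_1,0)<0.53,\qquad\kappa(z_2,0)>0.6.
\end{equation}
Let $X:=[z_1,z_2]\times\{w:\|w\|_\infty\leq\eta\}$, where $\eta<\min\{z_1,1-z_2\}$ is small and independent of $k$. On $X$, the coefficients $U_0$ and $U_1$ are bounded away from zero, their arguments are as small as we wish, and the inequalities \eqref{ends} persist.

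\smallskip
\emph{Step 2: the frequencies.} By \eqref{derivs}, as $n\to\infty$,
\[
\Theta'(\gamma n)\to\tfrac12\log(1+\gamma^{-2}),\qquad\Lambda'(\gamma n)\to\arctan(1/\gamma),
\]
locally uniformly in $\gamma>0$. Hence, for large $k$, at least $ck$ spiral frequencies satisfy $\omega_l/n\in\Gamma:=[10^{-8},10^{-7}]$, where $c>0$ is an absolute constant. Fix such an $l$. For $(z,w)\in X$ define $\alpha$, $\beta$ and $R$ by
\[
\Theta(\alpha)=l\pi+\arg U_0,\qquad\Theta(\beta)=(l-2)\pi-\arg U_1,\qquad R=\frac{|U_0|}{|L(\I\alpha)|}.
\]
Then $\alpha$ and $\beta$ equal $\omega_l+O(1)$, uniformly in $k$. Since $\ve=(-1)^l$, the first equation in \eqref{balance} holds. The second reduces to
\[
D(z,w):=\kappa(z,w)-\frac{|L(\I\beta)|}{|L(\I\alpha)|}=0.
\]
By Cauchy's mean value theorem,
\[
\log\frac{|L(\I\beta)|}{|L(\I\alpha)|}=-(2\pi+\arg U_0+\arg U_1)\,\frac{\Lambda'(\xi)}{\Theta'(\xi)}
\]
for some $\xi\in(\beta,\alpha)$. On the other hand,
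\[
0.54\leq\exp\Big(-\frac{4\pi\arctan(1/\gamma)}{\log(1+\gamma^{-2})}\Big)\leq0.59\qquad\text{for }\gamma\in\Gamma.
\]
So, for $\eta$ small and $k$ large, $D(z_1,w)<0<D(z_2,w)$ for all admissible $w$.

\smallskip
\emph{Step 3: the other harmonics.} For $j\neq0,1$ put $w_j^*:=U_j/(\ve RL(\I\xi_j))$ and $\lambda_j:=\max\{2,|j|\}$. Since $\beta\geq\alpha/2$, we have $|\xi_j|\geq\lambda_j\alpha$. Each factor $(r^2+\xi_j^2)/(r^2+\alpha^2)$ of $|L(\I\xi_j)/L(\I\alpha)|^2$ is at least $1$. For $r\leq\alpha$ it is at least $(1+\lambda_j^2)/2\geq\lambda_j$. Since $\alpha\leq n$,
\[
|w_j^*|\leq|U_0|^{-1}\lambda_j^{-\lfloor\alpha\rfloor/2}.
\]
Therefore $w^*:=\sum w_j^*\E^{-\I js}$ depends continuously on $(z,w)$, and $\|w^*\|_{C^1}\leq\eta$ for large $k$.

\smallskip
\emph{Step 4: conclusion.} Let $z^*$ be the point of $[z_1,z_2]$ nearest to $z-D(z,w)$. The map $(z,w)\mapsto(z^*,w^*)$ is a continuous self-map of the closed convex set $X$, with relatively compact image. By Schauder's Theorem it has a fixed point. The signs of $D$ exclude $z=z_1$ and $z=z_2$, so $D=0$ at the fixed point and \eqref{balance} holds.

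We have $\Re Z\geq1-z_2-\eta>0$, and $|Z(0)|>|Z(\pi)|$ because $\eta<z_1$. The solution $P$ is smooth, with bounded derivatives. So $p=(\tau-t)^nP(\log(\tau-t))$ is a model extremal of the stated form, with junction $\tau$. It is optimal by Proposition \ref{flow}.

Its tangent profiles are rotated and rescaled copies of itself. They are not spirals, since $|P|$ is not constant. They are not rectilinear, since $\arg P-\alpha\sigma$ is continuous and bounded. Finally, the mean angular speed $\alpha$ is invariant under the symmetries, and it determines $l$ through $|\Theta(\alpha)-l\pi|<\pi/2$. So different values of $l$ give inequivalent trajectories.\qed

\section{The proofs of Lemma \ref{separation} and Lemma \ref{roots}}\label{remaining}
\subsection{The proof of Lemma \ref{separation}}\label{proofsep}
We use two classical results.
\begin{itemize}[leftmargin=24pt]
\item[(B)] (Birkhoff \cite{Bi}.) For a matrix $A$ with positive entries, let $d(A)$ be the largest of the numbers $\log\frac{A_{ab}A_{a'b'}}{A_{ab'}A_{a'b}}$. If $B$ is non-negative and has no zero row, then $d(BA)\leq d(A)$. If $B$ is positive, then $d(BA)\leq\tanh(d(B)/4)\,d(A)$.
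\item[(GK)] (Gantmacher and Krein \cite{GK}; see \cite[Thm.~1.1]{Ka}.) Let $F\subset\bR^n$ be a $q$-plane whose Pl\"ucker coordinates are all positive. A non-zero vector of $F$ has at most $q-1$ sign changes, however signs are assigned to its zero entries. A non-zero vector of $F^\perp$ has at least $q$ sign changes after its zero entries are deleted.
\end{itemize}

\emph{Step 1: truncation of the coefficient.} Fix $j\geq1$. By Lemma \ref{budan}, $h_e$ has no double zero in $(s,0)$. So $p$ has finitely many zeros in $[a_0,b_j]$, and $\dot p\neq0$ at each of them. For small $\eta>0$ consider the regular linear equation
\begin{equation}\label{truncated}
h^{(n)}=\frac{\ve h}{\max\{|p|,\eta\}}.
\end{equation}
Let $\Phi=\Phi_\eta$ be its transition matrix from $a_0$ to $b_j$, acting on normalised jets. We claim that
\begin{equation}\label{approx}
\Phi_\eta\,\zeta_g(a_0)\longrightarrow\zeta_g(b_j)\quad\text{as }\eta\to0,\qquad\text{for all }g\in\bR^m.
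\end{equation}
Indeed, $h_g$ solves \eqref{truncated} up to a bounded error supported in $\{|p|<\eta\}$. This error is $O(\eta)$ in $L^1[a_0,b_j]$, while the $L^1$ norm of the coefficient is $O(\log(1/\eta))$. Apply Gronwall's Lemma in the norm $\sum_i\lambda^i|h^{(i)}|$. It bounds the transition matrices between any two times of $[a_0,b_j]$ by $K_\lambda\,\eta^{-K\lambda^{n-1}}$. The constants may depend on $p$ and $j$, but $K$ does not depend on $\lambda$. Choosing $\lambda$ with $K\lambda^{n-1}<1$ gives \eqref{approx}.

\smallskip
\emph{Step 2: positivity of the minors.} Let $1\leq q\leq n-1$ with $q\equiv k\pmod2$. In normalised jets, \eqref{truncated} reads
\[
|t|\dot\zeta_i=(n-i)\zeta_i+\zeta_{i+1}\quad(0\leq i<n),\qquad
\text{where here }\ \zeta_n:=\frac{\ve|t|^n}{\max\{|p|,\eta\}}\,\zeta_0.
\]
Consider the induced system on $\wedge^q\bR^n$, whose basis is indexed by the $q$-subsets of $\{0,\ldots,n-1\}$. Its non-zero off-diagonal entries correspond to moving one index cyclically by one step into a free place. A move $i\to i+1$ has a positive coefficient. The move $n-1\to0$ has the sign $(-1)^{q-1}\ve=+1$. So all transition matrices of the induced system are non-negative.

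Any $q$-subset can be reached from any other by such moves. By \eqref{good}, for small $\eta$ the transition matrix $\Psi_r$ of the induced system over $I_r$ therefore has all its entries in $[c,C]$. We have
\[
\wedge^q\Phi=\Psi_j\,G_{j-1}\,\Psi_{j-1}\cdots G_0\,\Psi_0,
\]
where the $G_r$ are non-negative and invertible. No bound on the $G_r$ will be used. Because of the two outer factors, any two entries of $\wedge^q\Phi$ have ratio at most $C$. By (B), $d(\wedge^q\Phi)\leq C\theta^j$ for some $\theta=\theta(k)<1$.

\smallskip
\emph{Step 3: singular values.} Let $\sigma_1\geq\ldots\geq\sigma_n$ be the singular values of $\Phi$. By Step 2, every $2\times2$ minor of $\wedge^q\Phi$ is at most $C\theta^j\|\wedge^q\Phi\|^2$ in modulus. The ratio of the second singular value of $\wedge^q\Phi$ to the first is $\sigma_{q+1}/\sigma_q$. Hence
\begin{equation}\label{gap}
\sigma_{q+1}\leq C\theta^j\sigma_q.
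\end{equation}
Let $F$ be the span of the first $q$ right singular vectors of $\Phi$. The Pl\"ucker vectors of $F$ and $\Phi F$ are the leading right and left singular vectors of $\wedge^q\Phi$. By Perron's Theorem they can be taken positive. By Step 2 their entries have ratios at most $C$. So $F$ and $\Phi F$ belong to a compact set of planes, depending only on $k$, to which (GK) applies.

Let $\cK^-$ and $\cK^+$ be the closures of $\{N\leq q-1\}$ and $\{N\geq q+1\}$ in $\bR^n$. By (GK), $F^\perp\cap\cK^-=\{0\}$ and $\Phi F\cap\cK^+=\{0\}$. By compactness, the corresponding angles are bounded below. Since $\Phi$ maps $F^\perp$ onto $(\Phi F)^\perp$, we obtain
\begin{align}
|\Phi\zeta|&\geq c\,\sigma_q|\zeta|&&\text{if }\zeta\in\cK^-,\label{lower}\\
|\Phi\zeta|&\leq C\dist(\Phi\zeta,\Phi F)\leq C\sigma_{q+1}|\zeta|&&\text{if }\Phi\zeta\in\widetilde\cK^+,\label{upper}
\end{align}
where $\widetilde\cK^+$ is a fixed conic neighbourhood of $\cK^+\setminus\{0\}$.

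\smallskip
\emph{Step 4: conclusion.} Let $g$ be as in the statement. Then $N+2\leq n$, and we may take $q=N+1$. We have $\zeta_e(a_0)\in\cK^-$ and $\zeta_g(b_j)\in\cK^+\setminus\{0\}$. By \eqref{approx}, the bound \eqref{upper} applies to $\zeta_g(a_0)$ for small $\eta$. Combining it with \eqref{gap} and \eqref{lower}, and letting $\eta\to0$, gives the stated estimate.

It remains to exclude $N\leq k-1$. Equation \eqref{truncated} preserves the symplectic form $\sum_i(-1)^ih^{(i)}\tilde h^{(n-1-i)}$. So $\Phi$ multiplies the form $\sum_i(-1)^i\zeta_i\tilde\zeta_{n-1-i}$ by $(a_0/b_j)^{n+1}$. The matrix of this form is orthogonal, so $\sigma_k\sigma_{k+1}=(a_0/b_j)^{n+1}$. If $N\leq k-1$, then \eqref{lower} with $q=k$ and \eqref{approx} give
\[
|\zeta_e(b_j)|\geq c\,(a_0/b_j)^{(n+1)/2}|\zeta_e(a_0)|.
\]
The right hand side is unbounded as $j\to\infty$, whereas $\zeta_e$ is bounded.\qed

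\subsection{The proof of Lemma \ref{roots}}\label{proofroots}
On the quadrant $Q=\{\Re\mu\geq0,\ \Im\mu\geq0\}$ we have $|L_+|\geq1$, with equality only at $0$. So
\[
G:=L_-\,(2-1/L_+)
\]
is holomorphic and non-zero near $Q$, and $\Delta=L_+(G-1)$. We have $G(0)=1$ and $G'(0)=2\Theta'(\omega)>0$, so $0$ is a simple root of $\Delta$.

Moreover, $|G|>1$ at all points of $Q\setminus\{0\}$ where $|L_-|\geq1$. These include the positive real axis, the points $\I s$ with $s\geq2\omega$, and all points of large modulus.

\smallskip
\emph{Step 1: $\arg G(\I s)$ has positive derivative on $(0,2\omega]$.} Write $y:=1/L_+(\I s)=\E^{-A-\I B}$, where
\[
A(s)=\Lambda(\omega+s)-\Lambda(\omega),\qquad B(s)=\Theta(\omega+s)-\Theta(\omega).
\]
Then
\begin{equation}\label{argG}
\arg G(\I s)=\Theta(\omega)+\Theta(s-\omega)+\arg(2-y),
\end{equation}
and its derivative is
\[
\Theta'(s-\omega)+B'\,\Re\frac y{2-y}+A'\,\Im\frac y{2-y}.
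\]
The function $\Theta'$ is even and decreasing on $[0,\infty)$. So $\Theta'(s-\omega)\geq\Theta'(\omega)\geq B'>0$ and $B\leq s\,\Theta'(\omega)$. The function $\Lambda'(\xi)/\xi$ is decreasing, so
\[
A\geq\frac{\omega+s/2}{\omega+s}\,sA'\geq\frac23\,sA'.
\]
Since $|y|\leq1$, we have $\Re\frac y{2-y}\geq-\frac13$. Expanding $\frac y{2-y}=\sum_{r\geq1}2^{-r}y^r$, we also get
\[
\Big|\Im\frac y{2-y}\Big|\leq\sum_{r\geq1}2^{-r}\,\E^{-rA}\,rB\leq\frac B{\E A}.
\]
The derivative is therefore at least $\Theta'(\omega)\big(1-\frac13-\frac3{2\E}\big)>0$.

\smallskip
\emph{Step 2: the argument principle.} Let $J$ be the number of $s\in(0,2\omega)$ with $G(\I s)\in(0,1]$. The function $H=1-1/G$ has the same zeros as $\Delta$ near $Q$. It lies in $(-\infty,0]$ exactly where $G\in(0,1]$.

Take the boundary of $Q\cap\{\rho\leq|\mu|\leq1/\rho\}$, with $\rho$ small, and push its vertical side slightly to the left. On the small arc, $H=G'(0)\mu+O(\mu^2)$ avoids the negative axis. By Step 1 and the bound $|G|>1$ above, the rest of the contour contains at most $J$ points at which $H$ is negative. So $\Delta$ has at most $J$ roots in $Q\setminus\{0\}$. Since $\Delta$ is real, it has at most $2J+1$ roots in $\{\Re\mu\geq0\}$.

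By \eqref{argG}, $\arg G(\I s)$ increases from $0$ to at most $2l\pi+\pi/6$ on $[0,2\omega]$. Hence $J\leq l$. This proves the lemma unless $l=k-1$.

\smallskip
\emph{Step 3: the case $l=k-1$.} It suffices to show that $|G(\I s)|>1$ if $s<2\omega$ and $\arg G(\I s)=2l\pi$, for then $J\leq k-2$. At such a point, \eqref{argG} gives
\[
\Theta(\omega)-\Theta(s-\omega)=\arg(2-y)\leq\arcsin(|y|/2).
\]
In particular $s>\omega$. By \eqref{derivs}, $\Lambda'\leq\omega\,\Theta'$ on $[0,\omega]$. Hence
\begin{equation}\label{last}
\log|G(\I s)|\geq\log(2-|y|)-\omega\arcsin\frac{|y|}2,\qquad|y|\leq\frac{|L(\I\omega)|}{|L(2\I\omega)|}.
\end{equation}
The angles $\varphi_j=\arctan(j/\omega)$, $1\leq j\leq n$, add up to $k\pi-\Theta(\omega)=\pi$. So $\omega\leq n(n+1)/(2\pi)$. Using $1+3r\geq4^r$ on $[0,1]$ and $\sin^2\varphi\leq\varphi$, we get
\[
|y|\leq\prod_{j=1}^n(1+3\cos^2\varphi_j)^{-1/2}\leq2^{\pi-n}.
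\]
For $n\geq6$ this gives $|y|<0.18$ and $\omega|y|<0.93$. For $n=4$ we have $\omega=\sqrt5$, $|L(\I\omega)|=126$ and $|L(2\I\omega)|>725$, so the same two bounds hold. Then $\arcsin(|y|/2)\leq0.51|y|$, and \eqref{last} yields
\[
\log|G(\I s)|\geq\log1.82-0.48>0.
\]
This completes the proof.\qed

\section{Further investigations}\label{further}
We close with three questions that our arguments leave open.

\subsection{The generic junction}
For the model problem with $m\geq k$, Theorems \ref{main2} and \ref{main3} show that a generic trajectory has index $k+1$, rotates monotonically in a plane, and does not converge to a spiral. Monotone rotation is compatible with a progressive flattening of the curve onto a line. We expect this to be the generic behaviour, with a scalar self-similar solution of \cite{Bo} as limit. A proof would have to use some special property of the index $k+1$, since Theorem \ref{main4} rules out a dichotomy between lines and spirals valid for all indices.

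\subsection{The first order with a new profile}
The proof of Theorem \ref{main4} needs two consecutive spirals whose amplitudes differ by a factor smaller than two, and it needs the higher harmonics to be negligible. It would be interesting to find the least $k$ for which such profiles exist. One may also ask whether, for some $k$, there are junctions which are not asymptotically self-similar, even up to rotations.

\subsection{Less symmetry}
For a general $f$, Theorem \ref{main1} allows the plane to depend on the tangent profile. We do not know whether it can actually do so. Another natural problem is the tracking of a curve that requires a non-zero control $u_s$. The limit equation is then $\ve p^{(2k)}=p/|p|-u_s$. The components orthogonal to $u_s$ still solve a common linear equation, which suggests that such junctions are asymptotically at most three-dimensional.

\end{document}
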